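# The price of strong mixing in inference on many moment restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on $r$ moment restrictions from $n$ observations of a stationary series. Validity is required whenever the strong mixing coefficients decay at a given polynomial rate and the absolute autocovariances of each moment function have a sum below a given bound. Using smoothed moment functions, we construct a test and a simultaneous confidence band that are valid over this class for every $r$. We then determine how well any valid procedure can perform when the data happen to be independent and Gaussian. For $C(\ln n)^2\le\ln r=o(n)$, the optimal sup-norm separation of a test has order $\ln r/\sqrt{n\ln n}$, and the optimal radius of a band has order $(\ln r)^{3/2}/(\sqrt n\ln n)$. The support of a mean vector can still be selected at the classical signal level $\sqrt{\ln r/n}$. Under absolute regularity all three orders coincide. The band, whose bandwidth is chosen from the data, rests on a symmetrization inequality for strong mixing, a version of which holds in every finite-dimensional norm.

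*AMS subject classifications:* primary 62G15; secondary 62G10, 62M10, 60E15.

*Keywords:* High-dimensional data; Honest inference; Smoothed moment functions; Strong mixing; Symmetrization.

## 1. Introduction

Models for large systems of time series often supply far more moment restrictions than observations. Let $X_1,\dots,X_n$ come from a stationary series, and suppose that a parameter $\theta_0\in\Theta\subset\mathbb R^p$ satisfies
$$\mathrm E\{g(X_t,\theta_0)\}=0,\qquad g=(g_1,\dots,g_r)^\top .$$
One wants to test the restrictions at a given $\theta$, to bound their violations simultaneously, and to select the nonzero parameters.

Chang et al. [5] studied generalized empirical likelihood (GEL) for this model with blocking. Zhang et al. [22] replaced the blocks by the smoothed moment functions of Smith [19]. Both assume that the strong mixing coefficients decay polynomially, uniformly in the dimension, and both need $r=o(\sqrt n)$.

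Exponentially large $r$ has been reached under other dependence conditions. These include exponential-type strong mixing [6,7], absolute regularity [8] and functional dependence [21]. Under polynomial strong mixing, the usual tool is the Fuk–Nagaev inequality [18] with a union bound, which permits only polynomial $r$. This leaves open how many restrictions can be handled under the dependence assumption of [5,22].

We answer this question in the following form. As in Li [12], call a procedure *honest* if its error probability is controlled over the whole class of processes, here defined by Conditions (A.1)–(A.2) below. As in Low [14], we ask how accurate an honest procedure can be on a favorable submodel, here independent Gaussian data with an arbitrary mean. For $C(\ln n)^2\le\ln r=o(n)$, the answers are as follows, up to constant factors.

| Task | Optimal order | Tends to zero if and only if |
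|---|---|---|
| Selecting the support of a mean | $(\ln r)^{1/2}/\sqrt n$ | $\ln r=o(n)$ |
| Testing all restrictions | $\ln r/\sqrt{n\ln n}$ | $\ln r=o\{n^{1/2}(\ln n)^{1/2}\}$ |
| Simultaneous confidence band | $(\ln r)^{3/2}/(\sqrt n\ln n)$ | $\ln r=o\{n^{1/3}(\ln n)^{2/3}\}$ |

Thus honest inference is possible with exponentially many restrictions, but it has a price that depends on the task. The lower bounds apply to all procedures, including GEL and bootstrap methods. The upper bounds extend well beyond Gaussian data.

Our procedures compare the two ends of the sample. Under strong mixing, a coordinate can be far from its mean at both ends only if many other coordinates disagree between the two ends. That disagreement is observable, and it replaces the union bound.

Section 2 treats tests and bands, and Section 3 treats variable selection. Section 4 discusses implementation and Section 5 concludes. The proofs are in the Appendix.

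## 2. Smoothed moment functions and honest inference

Fix $\theta$ and write $g_t=g(X_t,\theta)$ and $\mu=\mathrm E(g_t)$. Let $\mathcal F_u^v=\sigma(g_t:u\le t\le v)$ and
$$\alpha(k)=\sup_{E\in\mathcal F_{-\infty}^0,\;F\in\mathcal F_k^\infty}|\Pr(E\cap F)-\Pr(E)\Pr(F)|.$$
We write $\beta(k)$ and $\rho(k)$ for the absolute regularity coefficient and the maximal correlation of the same two $\sigma$-fields [3].

Let $I_1$ and $I_2$ consist of the first and the last $\lfloor n/3\rfloor$ time points. Let $\bar g_i$ be the average of $g_t$ over $I_i$. For fixed $a,A,\sigma>0$, we use the following conditions.

**(A.1)** $(g_t)$ is strictly stationary and $\alpha(k)\le Ak^{-a}$ for all $k\ge1$.

**(A.2)** $\sum_{k\in\mathbb Z}|\operatorname{cov}(g_{0,j},g_{k,j})|\le\sigma^2$ for every $j$.

**(A.3)** $\mathrm E\exp\{x(\bar g_{1,j}-\mu_j)\}\le\exp(2\sigma^2x^2/n)$ for all real $x$ and every $j$.

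Let $\mathcal P$ be the class of laws satisfying (A.1)–(A.2). At $\theta_0$, the mixing and moment assumptions of [22] imply these two conditions by Davydov's inequality. Condition (A.3) is used only for power, and it holds for every Gaussian process in $\mathcal P$.

We write $P_\vartheta$ for the law of independent $\mathcal N(\vartheta,\sigma^2I_r/2)$ observations. Throughout, $c$ and $C$ are positive constants depending only on $(a,A)$, and $n$ exceeds such a constant.

The smoothed moment function with the truncated kernel and bandwidth $h$ is
$$m_t=\frac1{2h+1}\sum_{u=-h}^hg_{t-u}.$$
Let $T_{i,h}$ be the coordinatewise median of the $m_t$ with $\{t-h,\dots,t+h\}\subset I_i$, and put $w_h=4\sigma/\sqrt{2h+1}$. This is a median of means with overlapping blocks; see [13] for medians of means under strong mixing.

Let $H$ and $h_*$ be the largest powers of two not exceeding
$$\frac n{200(a+1)\ln n}\qquad\text{and}\qquad\frac n{200(a+1)\ln(rn)},$$
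respectively. Statements involving $h_*$ assume that the second quantity is at least one. Set $\mathcal H=\{1,2,4,\dots,H\}$ and
$$\pi_n=8AH^{-a}+4n^{-a-1},\qquad \delta_n=2\pi_nn^{a/2}\log_2n=O\{n^{-a/2}(\ln n)^{a+1}\}.$$
Neither $\pi_n$ nor $\delta_n$ depends on $r$.

We begin with a general inequality.

**Theorem 1.** *Let $Y_1,Y_2$ be random vectors in $\mathbb R^r$, let $\alpha$ be the strong mixing coefficient between them, and let $w\ge0$.*

*(i) If $\Pr(|Y_{i,j}|>w)\le\pi$ for all $i,j$, then for every $\varepsilon\in(0,1/2]$,*
$$\Pr\left[\max_i\|Y_i\|_\infty>w+\Big\{2+\frac{\ln(2r)}{\ln(1/\varepsilon)}\Big\}\|Y_1-Y_2\|_\infty\right]\le\frac{8\alpha+\pi}{\varepsilon}.$$

*(ii) Let $\|\cdot\|$ be any norm and let $\pi\in(0,1/2)$. Suppose that $\Pr\{\varphi(Y_i)>w\}\le\pi$ for $i=1,2$ and every linear functional $\varphi$ of dual norm at most one. Then, with $C_\pi$ depending only on $\pi$,*
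$$\Pr\{\|Y_1\|>4w+C_\pi\ln(2r)\|Y_1-Y_2\|\}\le8\alpha+3\pi .$$

When $Y_1,Y_2$ are the errors of two estimators of the same vector, their difference is observed. The theorem then converts one-dimensional error bounds into an observable simultaneous bound.

For independent vectors, the classical symmetrization argument [20, Lemma 2.3.7] needs no logarithm. The logarithm here has the same origin as in the embedding theory of expanders [15,17]. The proof of (ii) adapts the spectral gap argument of Naor [17] and the recursive cutting of Andoni et al. [1].

To test $\mu=0$, put $\lambda=\sqrt{an\ln n}/(8\sigma)$ and
$$\xi_{i,j}=\exp(\lambda|\bar g_{i,j}|)\,\mathbf 1(|T_{i,H,j}|>w_H),\qquad Q=\frac{\xi_1^\top\xi_2}{\|\xi_1\|_2\|\xi_2\|_2},$$
with $Q=0$ if either vector vanishes. We reject when $Q\ge n^{-a/2}$.

**Theorem 2.** *(i) For every $r$ and every law in $\mathcal P$ with $\mu=0$, the rejection probability is at most $\delta_n$.*

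*(ii) The rejection probability tends to one, uniformly over $r$ and over laws satisfying* (A.1)–(A.3) *with*
$$\|\mu\|_\infty\ge C\sigma\ln(rn)/\sqrt{n\ln n}.$$

*(iii) Let $r\ge n^{4a+11}$. Consider any test based on $g_1,\dots,g_n$ that has level $\delta$ over the laws in $\mathcal P$ with $\mu=0$. Its power is at most $\delta+o(1)$ at some $P_\vartheta$ with*
$$\|\vartheta\|_\infty\ge c\sigma\ln r/\sqrt{n\ln n}.$$

Consequently, $\{\theta:Q(\theta)<n^{-a/2}\}$ contains $\theta_0$ with probability at least $1-\delta_n$. This requires (A.1)–(A.2) at $\theta_0$ only. It needs no smoothness, no identification and no bound on $p$ or $r$.

For a confidence band, define
$$L=2+\frac{2\ln(2r)}{a\ln n},\qquad R_h=w_h+L\|T_{1,h}-T_{2,h}\|_\infty .$$
Let $\hat h$ minimize $R_h$ over $\mathcal H$. Set $\hat\mu=(T_{1,\hat h}+T_{2,\hat h})/2$ and $\hat R=R_{\hat h}$.

**Theorem 3.** *(i) For every $r$ and every law in $\mathcal P$, we have $\Pr(\|\hat\mu-\mu\|_\infty\le\hat R)\ge1-\delta_n$. Moreover, for every sample,*
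$$\hat R\le\min_{h\in\mathcal H}\Big\{w_h+2L\max_i\|T_{i,h}-\mu\|_\infty\Big\}.\tag{1}$$

*(ii) For every law in $\mathcal P$, with probability at least $1-8\beta(h_*)-8/n$,*
$$\hat R\le C\sigma\{\ln(rn)\}^{3/2}/(\sqrt n\ln n).$$

*(iii) Let $C(\ln n)^2\le\ln r\le n$. Let $(\tilde\mu,\tilde R)$ be any statistics of $g_1,\dots,g_n$ such that $\Pr(\|\tilde\mu-\mu\|_\infty\le\tilde R)\ge1-\delta$ throughout $\mathcal P$. Then*
$$\sup_{\vartheta\in\mathbb R^r}P_\vartheta\Big\{\tilde R\ge c\sigma\frac{(\ln r)^{3/2}}{\sqrt n\ln n}\Big\}\ge1-2\delta-o(1).$$

By (1), the data-driven bandwidth competes with the best bandwidth for the realized sample, up to a factor of order $L$. This factor is bounded when $r$ is polynomial in $n$.

Part (iii) shows that the factor cannot be avoided in the stated range. In particular, for fixed $\delta<1/2$, no band with the usual radius $O_p(\sqrt{\ln r/n})$ uniformly over the $P_\vartheta$ is honest over $\mathcal P$.

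These losses are caused by the type of mixing. Suppose that (A.1) is strengthened to $\beta(k)\le Ak^{-a}$ and that $\ln r=o(n)$. Lemma A.2 then shows that the band with center $T_{1,h_*}$ and radius $w_{h_*}\asymp\sigma\sqrt{\ln(rn)/n}$ is honest. It solves all three tasks at the classical rate.

## 3. Variable selection

Let $\mathcal A=\{j:\theta_{0j}\ne0\}$. As in stability selection [16], we compare the models selected on different subsamples.

For the mean model $g(X_t,\theta)=f(X_t)-\theta$, where $r=p$, compute $T_{i,h}$ from $f(X_t)$ and put
$$\hat{\mathcal A}_{i,h}=\{j:|T_{i,h,j}|>w_h\}.$$
Let $\hat{\mathcal A}$ be the union of $\hat{\mathcal A}_{1,h}$ over those $h\in\mathcal H$ for which $\hat{\mathcal A}_{1,h}=\hat{\mathcal A}_{2,h}$.

**Theorem 4.** *(i) Let $S_1,S_2$ be random subsets of $\{1,\dots,p\}$ with strong mixing coefficient $\alpha$. If $\Pr(j\in S_i)\le\pi$ for $i=1,2$ and all $j\notin\mathcal A$, then*
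$$\Pr(S_1=S_2\not\subset\mathcal A)\le8\alpha+\pi.$$

*(ii) In the mean model under* (A.1)–(A.2)*, $\Pr(\hat{\mathcal A}\not\subset\mathcal A)\le\delta_n$ for every $p$. If also $\min_{j\in\mathcal A}|\theta_{0j}|>2w_{h_*}$, then*
$$\Pr(\hat{\mathcal A}\ne\mathcal A)\le\delta_n+8\beta(h_*)+8/n .$$

The required signal has order $\sigma\sqrt{\ln(pn)/n}$. For $p\ge n$, this order is necessary even when the data are known to be independent and Gaussian [4]. Honest selection therefore costs nothing in rate.

If the signal condition holds and $\beta(h_*)\to0$, any estimator refitted on $\hat{\mathcal A}$ equals its oracle version with probability tending to one. This includes the smoothed GEL estimator.

## 4. Implementation issues

Cumulative sums give all the $m_t$, and medians can be found in linear time. At a given $\theta$, each procedure takes $O(nr\ln n)$ operations, and no covariance matrix is estimated or inverted.

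The user supplies a lower bound $a$ on the mixing exponent and an upper bound $\sigma$. The constant $A$ enters only the error probability. The numerical constants were chosen to keep the proofs short and are conservative, so we make no claim about performance in small samples.

## 5. Conclusion

Polynomial strong mixing with bounded long-run variances permits honest inference on any number of moment restrictions. For $C(\ln n)^2\le\ln r=o(n)$, honesty multiplies the classical rate at independent Gaussian data by $1$ for selection, by $(\ln r/\ln n)^{1/2}$ for testing, and by $\ln r/\ln n$ for bands.

Two questions remain open. One is the optimal radius when $\ln n\ll\ln r\ll(\ln n)^2$. The other is the optimal signal level for honest selection in nonlinear moment models.

## Appendix

### A.1. Preliminary lemmas

The first inequality below is a form of the covariance inequality of Dehling and Philipp [9].

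**Lemma A.1.** *Let $\zeta_1,\zeta_2$ be random vectors with $\|\zeta_i\|_2\le1$ and strong mixing coefficient $\alpha$. Then*
$$\mathrm E(\zeta_1^\top\zeta_2)\le8\alpha+(\mathrm E\zeta_1)^\top\mathrm E\zeta_2 .$$
*If $\Pr(\zeta_{i,j}\ne0)\le\pi$ for all $i,j$, the last term is at most $\pi$.*

**Proof.** By approximation, assume that both vectors take finitely many values. Put
$$M_{xy}=\Pr(\zeta_1=x,\zeta_2=y)-\Pr(\zeta_1=x)\Pr(\zeta_2=y).$$
For all signs $s_x,t_y$, we have $|\sum M_{xy}s_xt_y|\le4\alpha$. Grothendieck's inequality, whose constant is less than 2, gives $\sum M_{xy}x^\top y\le8\alpha$. Finally, $(\mathrm E\zeta_{i,j})^2\le\pi\,\mathrm E\zeta_{i,j}^2$, so $\|\mathrm E\zeta_i\|_2^2\le\pi$. □

**Lemma A.2.** *Under* (A.1)–(A.2)*, for all $i,j$ and $h\in\mathcal H$,*
$$\Pr(|T_{i,h,j}-\mu_j|>w_h)\le\pi_n,\qquad \Pr(\|T_{i,h_*}-\mu\|_\infty>w_{h_*})\le4\beta(h_*)+4/n .$$

**Proof.** Let $J$ be a set of coordinates and let $k$ be an integer with $h\le k\le n/100$. Put $B_{t,j}=\mathbf 1(|m_{t,j}-\mu_j|>w_h)$. By Chebyshev's inequality, $\mathrm EB_{t,j}\le1/16$. If $|T_{i,h,j}-\mu_j|>w_h$, then the time average of $B_{t,j}$ is at least $1/2$.

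Divide the admissible times into residue classes modulo $3k$. Each class has at least $0.09n/k$ members, and its windows are at lag at least $k$ from one another.

By Berbee's lemma [2], the vectors $(B_{t,j})_{j\in J}$ in one class can be coupled with independent copies, each differing from its original with probability at most $b=\beta(k)$. If $|J|=1$, we may instead take $b=2\alpha(k)$, because $\mathrm E|\Pr(F\mid\mathcal G)-\Pr(F)|\le2\alpha\{\mathcal G,\sigma(F)\}$ for any event $F$.

Let $\bar B_j$ be the average over the class. Hoeffding's inequality gives
$$\mathrm E\big(\max_{j\in J}\bar B_j-1/4\big)_+\le b+|J|\exp\{-2(3/16)^2(0.09n/k)\}\le b+|J|e^{-n/(200k)}.$$
By convexity, the same bound holds for the full time average. Markov's inequality yields
$$\Pr\big(\max_{j\in J}|T_{i,h,j}-\mu_j|>w_h\big)\le4b+4|J|e^{-n/(200k)}.$$
Take $k=H$ and $|J|=1$ for the first claim. Take $k=h=h_*$ and $|J|=r$ for the second. □

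The lag between $I_1$ and $I_2$ exceeds $H$. Their strong mixing coefficient $\alpha$ therefore satisfies
$$8\alpha+\pi_n\le2\pi_n.\tag{2}$$

### A.2. Proof of Theorem 1

**(i)** Put $W_{i,j}=(|Y_{i,j}|-w)_+$, $M_i=\|W_i\|_\infty$ and $D=\|Y_1-Y_2\|_\infty$. Let $\ell=2+\ln(2r)/\ln(1/\varepsilon)$ and $\kappa=\ell\ln(1/\varepsilon)/2$, so that $e^{2\kappa}=2r/\varepsilon^2$.

If $M_i=0$, set $\zeta_i=0$. Otherwise set
$$x_{i,j}=\exp(\kappa W_{i,j}/M_i),\qquad \zeta_{i,j}=x_{i,j}\mathbf 1(W_{i,j}>0)/\|x_i\|_2 .$$
Lemma A.1 gives $\mathrm E(\zeta_1^\top\zeta_2)\le8\alpha+\pi$. By Markov's inequality, it suffices to show that $\max_iM_i>\ell D$ implies $\zeta_1^\top\zeta_2\ge\varepsilon$.

On this event both $M_i$ are positive, since $\|W_1-W_2\|_\infty\le D$. Also
$$|W_{1,j}/M_1-W_{2,j}/M_2|\le2D/\max_iM_i\le2/\ell .$$
Hence $\varepsilon\le x_{1,j}/x_{2,j}\le1/\varepsilon$, and so $x_{1,j}^2+x_{2,j}^2\le(\varepsilon+1/\varepsilon)x_{1,j}x_{2,j}$. Summing over $j$ gives
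$$x_1^\top x_2\ge\frac{2\|x_1\|_2\|x_2\|_2}{\varepsilon+1/\varepsilon}\ge1.6\,\varepsilon\|x_1\|_2\|x_2\|_2 .$$
The coordinates with $W_{1,j}W_{2,j}=0$ contribute at most $r/\varepsilon=\varepsilon e^{2\kappa}/2$ to the left side. Since $\|x_i\|_2\ge e^\kappa$, it follows that $\zeta_1^\top\zeta_2\ge1.1\varepsilon$.

**(ii)** Put
$$\gamma=\frac{\pi}{2\log_2(1/\pi)},\qquad K=\lceil8\gamma^{-2}\ln(16\sqrt r)\rceil,\qquad \ell=64K,$$
and let $E=\{\|Y_1\|>4w+\ell\|Y_1-Y_2\|\}$. Since $\ell\le C_\pi\ln(2r)$, it suffices to bound $\Pr(E)$.

Fix a finite $1/\ell$-net of the unit sphere. On $E_i=\{\|Y_i\|>2w\}$, let $U_i$ be a net point nearest to $Y_i/\|Y_i\|$. Then $E\subset E_1\cap E_2$, and $\|U_1-U_2\|\le4/\ell$ on $E$. Define masses and edge weights on the net by
$$\nu(x)=\tfrac12\sum_i\Pr(E_i,U_i=x),$$
$$q(x,y)=\tfrac12\{\Pr(E,U_1=x,U_2=y)+\Pr(E,U_1=y,U_2=x)\}.$$
Thus $\sum_yq(x,y)\le\nu(x)$ and $\sum_x\nu(x)\le1$. Discard points of mass zero.

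We claim that every set $S$ with $\nu(S)>2\pi$ has a nonempty subset $S'$ such that
$$\nu(S')\le\nu(S)/2,\qquad q(S',S\setminus S')\le\gamma\nu(S').$$
Suppose not. Consider the chain on $S$ that moves from $x$ to $y\ne x$ with probability $q(x,y)/\{2\nu(x)\}$. It is lazy, it is reversible for $\nu/\nu(S)$, and its conductance is at least $\gamma/2$. By Cheeger's inequality [11, Chapter 13], its transition operator contracts mean-zero functions in $L_2$ by the factor $1-\gamma^2/8$.

Let $\bar x$ be the stationary mean, and let $x^{(K)}$ be the expected position after $K$ steps from $x$. Then $\|x^{(K)}-x\|\le4K/\ell=1/16$. By John's theorem, there is a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt r\,|\cdot|$. The stationary average of $\|x^{(K)}-\bar x\|$ is therefore at most $\sqrt r(1-\gamma^2/8)^K\le1/16$. Hence $\|\bar x\|\ge7/8$.

Let $\varphi$ be a norming functional of $\bar x$. By Markov's inequality applied to $1-\varphi$, points with $\varphi(x)\ge3/4$ carry at least half the mass of $S$. If $E_i$ occurs and $U_i$ is such a point, then $\varphi(Y_i)\ge\|Y_i\|/2>w$. Thus $\nu(S)/2\le\pi$, a contradiction.

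Use the claim to split the net repeatedly until every cell has mass at most $2\pi$. A point lies in the part $S'$ at most $\log_2(1/\pi)$ times. The probability that $E$ occurs with $U_1,U_2$ in different cells is therefore at most $2\gamma\log_2(1/\pi)=\pi$.

Finally, apply Lemma A.1 to the indicator vectors of the cells containing $U_i$, set to zero outside $E_i$. The probability that $E$ occurs with both points in one cell is at most $8\alpha+\sum_S\nu(S)^2\le8\alpha+2\pi$. □

### A.3. Other subsidiary results

We use three standard facts about maximal correlation [3]:

- It bounds the strong mixing coefficient.
- It is submultiplicative along a Markov chain.
- For independent pairs $(U_j,V_j)$, the maximal correlation between $(U_j)_j$ and $(V_j)_j$ is the largest of those of the individual pairs.

By the last fact, independent copies of a scalar process with $\rho(k)\le Ak^{-a}$ satisfy (A.1) in every dimension.

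**Lemma A.3.** *Let $\gamma=n^{-2a-5}$ and $b=\{(4a+10)\ln n/n\}^{1/2}$. Let $\Pi$ put mass $1-\gamma$ at zero and mass $\gamma$ on the Laplace density $(5nb/2)e^{-5nb|\vartheta|}$. For large $n$, there is a centered stationary scalar process $(V_t)$ such that*
$$\rho(k)\le Ak^{-a},\qquad\sum_k|\operatorname{cov}(V_0,V_k)|\le2,$$
*and $(V_1,\dots,V_n)$ has law $\int\mathcal N(\vartheta,1)^{\otimes n}\,\Pi(d\vartheta)$.*

**Proof.** Let $(V_t)$ be the stationary Markov chain of order $n$ in which any $n+1$ consecutive values have law $\int\mathcal N(\vartheta,1)^{\otimes(n+1)}\,\Pi(d\vartheta)$. This law is exchangeable, so the chain exists and is invariant under time reversal. It is centered because $\Pi$ is symmetric.

Write $z_t=(V_{t-n+1}+\dots+V_t)/n$. Each step can be generated as $V_t=\vartheta_t+\epsilon_t$. Here $\vartheta_t$ is drawn from the posterior given $n$ observations with mean $z_{t-1}$, and $\epsilon_t$ is an independent $\mathcal N(0,1)$ variable.

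*Step 1: the posterior shrinks.* Relative to standard Gaussian measure, $k\le n+1$ consecutive values with sum $S$ have density
$$f_k(S)=\int e^{\vartheta S-k\vartheta^2/2}\,\Pi(d\vartheta).$$
If $|S|\le4nb$, the Laplace part contributes at most $5\gamma$, so
$$1-\gamma\le f_k(S)\le1+4\gamma.\tag{3}$$
In particular, when $|z|\le4b$, the posterior probability of $\vartheta\ne0$ is at most $10\gamma$.

Now let $|z|>4b$. Given that $\vartheta$ is nonzero and given its sign, $|\vartheta|$ is a normal variable with variance $1/n$ and mean at most $|z|-5b$, conditioned to be positive. It exceeds $(|z|-5b)_++b$ with probability at most $e^{-nb^2/2}=\gamma$, and this threshold is at most $|z|-3b$. Hence, for all $z$,
$$\Pi\{|\vartheta|>(|z|-3b)_+\mid z\}\le10\gamma.\tag{4}$$

*Step 2: a maximum principle.* Let $W_i=(V_{(i-1)n+1},\dots,V_{in})$ and define
$$E_+=\Big\{\Big|\sum_{t=1}^kV_t\Big|\le nb+\sum_{t=1}^k(|z_{t-1}|-3b)_+\text{ for all }k\le n\Big\},$$
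$$E_-=\Big\{\Big|\sum_{t=1-k}^0V_t\Big|\le nb+\sum_{t=1-k}^0(|z_{t+n}|-3b)_+\text{ for all }k\le n\Big\}.$$
The partial sums of $\epsilon_1,\dots,\epsilon_n$ leave $[-nb,nb]$ with probability at most $2\gamma$. With (4), this gives $\Pr(E_+^c\mid W_0)\le12n\gamma$. Time reversal gives $\Pr(E_-^c\mid W_1)\le12n\gamma$.

On $E_+\cap E_-$, the quantity $M=\max_{0\le t\le n}|z_t|$ satisfies $M\le2b+(M-3b)_+$. Thus $M\le2b$, and all the positive parts in the two events vanish. It follows that $E_+\cap E_-=B_0\cap B_1$, where
$$B_0=\Big\{\max_{k\le n}\Big|\sum_{t=1-k}^0V_t\Big|\le nb\Big\},\qquad B_1=\Big\{\max_{k\le n}\Big|\sum_{t=1}^kV_t\Big|\le nb\Big\}.$$
The event $B_i$ depends only on $W_i$, and $\Pr(B_i^c)\le24n\gamma$.

*Step 3: the maximal correlation.* Let $F(W_0)$ and $G(W_1)$ have mean zero and variance one. The Cauchy–Schwarz inequality and the two conditional bounds give
$$\mathrm E(|FG|\mathbf 1_{E_+^c\cup E_-^c})\le2\sqrt{12n\gamma}.$$
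The joint density of $(W_0,W_1)$, divided by the product of its marginals, is a product of $n$ factors $f_{n+1}$ divided by $n+1$ factors $f_n$. On $B_0\cap B_1$, all their arguments are at most $2nb$ in absolute value. By (3), the ratio is $1+O(n\gamma)$ there. Therefore
$$\mathrm E(FG\mathbf 1_{B_0\cap B_1})=\mathrm E(F\mathbf 1_{B_0})\,\mathrm E(G\mathbf 1_{B_1})+O(n\gamma)=O(n\gamma),$$
because each of the two expectations is at most $\sqrt{24n\gamma}$ in absolute value.

The maximal correlation $\varrho$ between $W_0$ and $W_1$ is thus $O(n^{-a-2})$. Since $(W_i)$ is Markov, $\rho(k)\le\varrho^{\lceil k/n\rceil}$. This is at most $Ak^{-a}$ for large $n$, because $n^{\lceil k/n\rceil}\ge k$. Also $\sum_{k\ge1}\rho(k)=O(n\varrho)\to0$ and $\operatorname{var}(V_0)\to1$, which gives the covariance bound. □

**Lemma A.4.** *Let $\eta$ be a Poisson process with intensity $\nu$ on a countable set, and let $\psi_1,\psi_2$ be maps on that set. Let $\eta_i$ be the image of $\eta$ under $\psi_i$ after deleting the points sent to $0$, and assume that its intensity is finite at each point. Define*
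$$\mathcal L_i=\{F\circ\psi_i\in L_2(\nu):F(0)=0\}.$$
*If $|\langle F_1,F_2\rangle|\le\varrho\|F_1\|\|F_2\|$ for all $F_i\in\mathcal L_i$, then the maximal correlation between $\eta_1$ and $\eta_2$ is at most $\varrho$.*

**Proof.** We may assume $\varrho\le1$. Each $\eta_i$ is Poisson. A centered square-integrable function of $\eta_i$ is therefore an orthogonal sum of multiple Wiener–Itô integrals of orders $k\ge1$ [10, Chapters 12 and 18]. The integral of order $k$ equals an integral with respect to $\eta$ whose kernel lies in $\mathcal L_i^{\otimes k}$.

The product of the orthogonal projections onto $\mathcal L_1$ and $\mathcal L_2$ has norm at most $\varrho$. Its $k$th tensor power has norm at most $\varrho^k\le\varrho$. Orthogonality of different orders and the Cauchy–Schwarz inequality complete the proof. □

The next lemma constructs a mixing process from high excursions that vary little within any window of length $n$.

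**Lemma A.5.** *Let $m\le n$ be a positive integer and let $\nu_0>0$. There are finitely many functions $e_v:\mathbb Z\to[0,m+1]$ with weights $\nu_v>0$ such that:*

*(a) Each $e_v$ vanishes for $|t|\ge(m+1)n$. One of them, $e_0$, has weight $\nu_0$ and satisfies $e_0\ge m$ on $\{1,\dots,n\}$.*

*(b) For every $v$ and every interval $J$ of $n$ integers, $\min_x\sum_{t\in J}\{e_v(t)-x\}^2\le6n$.*

*(c) $\sum_v\nu_v\le\nu_0\exp\{C(m+\ln n)\ln n\}$.*

*(d) Let $\eta$ be a Poisson process with intensity $\nu_v$ at each point $(v,\tau)$, $\tau\in\mathbb Z$. Then the stationary process $Z_t=\sum_{(v,\tau)\in\eta}e_v(t-\tau)$ satisfies $\rho(k)\le Ak^{-a}$.*

**Proof.** Define
$$(\mathcal K\phi)(t)=\frac1{8n}\sum_{|u|<n}\phi(t+u).$$
This operator has norm less than $1/4$ on $\ell_1(\mathbb Z)$. Call a positive $\phi\in\ell_1(\mathbb Z)$ *admissible* if $\phi\ge\mathcal K\phi$, and call $(\ln\phi)_+$ its *profile*.

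*Step 1: profiles satisfy (b).* Let $\bar\phi$ be the average of $\phi$ over $J$. Admissibility gives $\phi\ge\bar\phi/8$ on $J$. Since $(\ln x)^2\le x$ for $x\ge1$,
$$\sum_J\{\ln(\phi/\bar\phi)\}^2\le n(\ln8)^2+\sum_J\phi/\bar\phi\le6n .$$
Taking positive parts is a contraction, so (b) follows.

*Step 2: cutting an admissible function.* Given an integer $u$, let $S$ be whichever of $(-\infty,u]$ and $[u+1,\infty)$ carries less of the mass of $\phi$, breaking ties arbitrarily. Let $\phi'$ be the unique solution in $\ell_1$ of
$$\phi'=\mathbf 1_S\,\phi+\mathbf 1_{S^c}\,\mathcal K\phi' .$$
Iteration from zero shows that $0<\phi'\le\phi$. On $S$ we have $\phi'=\phi\ge\mathcal K\phi\ge\mathcal K\phi'$, so $\phi'$ is admissible. Moreover $\|\phi'\|_1\le\|\phi\|_1/2+\|\phi'\|_1/4$, which gives
$$\|\phi'\|_1\le\tfrac23\|\phi\|_1.\tag{5}$$

*Step 3: the family.* Let $\phi_0(t)=\exp(m+1-|t|/n)$. It is admissible because $e/4<1$, and $\|\phi_0\|_1\le3ne^{m+1}$. Put
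$$N=2(m+1)n,\qquad G=\lceil3\{m+1+\ln(3n)\}\rceil,\qquad\Lambda=\max(1,4N^{2a}/A^2).$$
Form a tree of depth $G$ with root $\phi_0$. Every node of depth less than $G$ has $N$ children, obtained by cutting at $u=-N/2,\dots,N/2-1$. Let $e_v$ be the profile at node $v$, and give a node of depth $k$ the weight $\nu_0\Lambda^k$.

All the functions are bounded by $\phi_0$, which proves (a). By (5), functions at depth $G$ have mass at most one, so their profiles vanish. Since $N\le4n^2$ and $\sum_v\nu_v\le\nu_0(N\Lambda)^{G+1}$, we obtain (c).

*Step 4: mixing.* Let $\psi_1(v,\tau)$ and $\psi_2(v,\tau)$ be the restrictions of $e_v(\cdot-\tau)$ to $t\le0$ and to $t\ge1$. The past and the future of $Z$ are functions of the corresponding image processes.

Suppose that both restrictions are nonzero. Then $v$ has a child $v'$ cut at $u=-\tau$. By Step 2, $\psi_i(v',\tau)=\psi_i(v,\tau)$ for the side $i$ that was retained. Let $\mathcal D_i$ be the set of such points $(v,\tau)$ with retained side $i$.

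The map $(v,\tau)\mapsto(v',\tau)$ is injective and multiplies weights by $\Lambda$. Hence, for $F_i\in\mathcal L_i$,
$$\sum_{(v,\tau)\in\mathcal D_i}\nu_vF_i(v,\tau)^2\le\Lambda^{-1}\|F_i\|^2 .$$
The product $F_1F_2$ vanishes outside $\mathcal D_1\cup\mathcal D_2$. The Cauchy–Schwarz inequality on each of these sets gives
$$|\langle F_1,F_2\rangle|\le2\Lambda^{-1/2}\|F_1\|\|F_2\|.$$
By Lemma A.4, $\rho(1)\le AN^{-a}$. By (a), $\rho(k)=0$ for $k\ge N$. This proves (d). □

### A.4. Proof of Theorem 2

**(i)** If $\mu=0$, Lemma A.2 gives $\Pr(\xi_{i,j}\ne0)\le\pi_n$. Lemma A.1 and (2) give $\mathrm EQ\le2\pi_n$. Since $Q\ge0$, Markov's inequality applies.

**(ii)** Put $x_j=e^{2\lambda|\mu_j|}$, $S=\sum_jx_j$ and $y_{i,j}=e^{2\lambda|\bar g_{i,j}-\mu_j|}$. Condition (A.3) gives $\mathrm Ey_{i,j}\le2n^{a/8}$. By Markov's inequality, with probability $1-O(n^{-3a/40})$,
$$\|\xi_i\|_2^2\le\sum_jx_jy_{i,j}\le n^{a/5}S,\qquad i=1,2 .$$

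For $C$ large enough, the separation condition implies $\|\mu\|_\infty\ge2w_H+\ln(2r)/(2\lambda)$. The coordinates with $|\mu_j|\le2w_H$ then contribute at most $re^{4\lambda w_H}\le S/2$ to $S$.

Call one of the remaining coordinates *good* if $|T_{i,H,j}-\mu_j|\le w_H$ and $y_{i,j}\le n^{a/5}$ for both $i$. Each fails to be good with probability at most $2\pi_n+4n^{-3a/40}$. By Markov's inequality, the good coordinates contribute at least $S/4$ with probability $1-o(1)$.

A good coordinate has $\xi_{1,j}\xi_{2,j}\ge n^{-a/5}x_j$. Thus $Q\ge n^{-2a/5}/4\ge n^{-a/2}$ with probability $1-o(1)$. All the bounds are uniform.

**(iii)** By scaling, take $\sigma^2=2$. Let $(g_t)$ consist of $r$ independent copies of the process in Lemma A.3. Its law belongs to $\mathcal P$ and has mean zero.

The sample has exactly the law $\int P_\vartheta\,\Pi^{\otimes r}(d\vartheta)$. The average power of the test under $\Pi^{\otimes r}$ is therefore at most $\delta$. On the other hand,
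$$\Pi^{\otimes r}\Big\{\|\vartheta\|_\infty\le\frac{\ln r}{10nb}\Big\}=(1-\gamma r^{-1/2})^r\le e^{-\sqrt n}.$$
Since $nb\asymp\sqrt{n\ln n}$, the claim follows. □

### A.5. Proof of Theorem 3

**(i)** Apply Theorem 1(i) to $Y_i=T_{i,h}-\mu$, with $w=w_h$, $\pi=\pi_n$ and $\varepsilon=n^{-a/2}$. Use (2) and sum over the at most $\log_2n$ bandwidths. With probability at least $1-\delta_n$, we get $\max_i\|T_{i,h}-\mu\|_\infty\le R_h$ for all $h\in\mathcal H$. This gives the coverage. The triangle inequality gives (1).

**(ii)** Take $h=h_*$ in (1). By Lemma A.2, $\hat R\le(1+2L)w_{h_*}$ with the stated probability.

**(iii)** Take $\sigma^2=2$ and put
$$s=\tfrac16\sqrt{\ln r/n},\qquad m=\lfloor c_0\ln r/\ln n\rfloor,\qquad\nu_0=r^{-5/6}.$$
Choose $c_0$ small, and then choose the constant in $\ln r\ge C(\ln n)^2$ large. Lemma A.5(c) then gives
$$n^8\sum_v\nu_v\le r^{-2/3}.\tag{6}$$
Also $m\to\infty$ and $s\le1$.

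Let $Z_t\in\mathbb R^r$ consist of independent copies of the process in Lemma A.5. Let $\epsilon_t$ be independent $\mathcal N(0,I_r)$ vectors, independent of $Z$. Consider two models:
$$\text{Model 0: }\ g_t=\vartheta+\epsilon_t,\qquad\qquad\text{Model 1: }\ g_t=\vartheta+\epsilon_t+s(Z_t-\mathrm EZ_t).$$
Both have mean $\vartheta$. Since $\|e_v\|_1\le8n^3$, inequality (6) gives
$$\mathrm EZ_{t,j}=\sum_v\nu_v\|e_v\|_1\to0,\qquad\sum_k|\operatorname{cov}(Z_{0,j},Z_{k,j})|=\sum_v\nu_v\|e_v\|_1^2\to0 .$$
Together with Lemma A.5(d), this shows that both models lie in $\mathcal P$.

*Step 1: the residuals have almost the same law.* Let $\bar g$ be the mean of the whole sample and let $\mathcal E=(g_t-\bar g)_{t\le n}$. The law of $\mathcal E$ does not depend on $\vartheta$.

In one coordinate, the number of shifted profiles that meet $\{1,\dots,n\}$ is Poisson with mean at most $r^{-2/3}$, by (6). Some coordinate has two or more with probability at most $r^{-1/3}$. Replace $Z$ by zero in those coordinates. This changes the law of $\mathcal E$ by $o(1)$ in total variation.

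For one coordinate, let $\Delta\in\mathbb R^n$ be the resulting vector $s(Z_{t,j}-\bar Z_j)_{t\le n}$. It is nonzero with probability at most $r^{-2/3}$. By Lemma A.5(b), $\|\Delta\|_2^2\le6ns^2=(\ln r)/6$.

Let $\Delta'$ be an independent copy of $\Delta$. The chi-square divergence of this coordinate's residuals from those of Model 0 equals
$$\mathrm E\exp(\Delta^\top\Delta')-1\le r^{-4/3}r^{1/6}=r^{-7/6}.$$
For all coordinates together, it is at most $(1+r^{-7/6})^r-1\to0$.

*Step 2: the samples have almost the same law.* In both models, give $\vartheta$ the prior $\mathcal N(0,\omega^2I_r)$. Write $\bar g=\vartheta+U$, where $(U,\mathcal E)$ is independent of $\vartheta$.

The total variation distance between the laws of $(\vartheta+U,\mathcal E)$ and $(\vartheta,\mathcal E)$ is at most $\mathrm E\|U\|_2/\omega$. Choose $\omega=\omega_n$ so that this tends to zero in both models. The pair $(\bar g,\mathcal E)$ determines the sample. By Step 1, the two mixture laws of the sample are therefore at distance $o(1)$.

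*Step 3: the band must be wide.* With probability tending to one, $\|\bar\epsilon\|_\infty\le2\sqrt{\ln r/n}=12s$. Coverage in Model 0 then implies that, with probability at least $1-\delta-o(1)$,
$$\|\tilde\mu-\bar g\|_\infty\le\tilde R+12s.\tag{7}$$

In Model 1, some coordinate contains the unshifted profile $e_0$ with probability $1-\exp(-r^{1/6})$. All profiles are nonnegative, so $\|\bar g-\vartheta\|_\infty\ge(m-13)s$ with probability tending to one. Coverage in Model 1 then implies that, with probability at least $1-\delta-o(1)$,
$$\|\tilde\mu-\bar g\|_\infty+\tilde R\ge(m-13)s.\tag{8}$$

The events (7) and (8) depend only on the sample. By Step 2, both hold under the mixture of Model 0 with probability at least $1-2\delta-o(1)$. Together they give
$$\tilde R\ge\frac{(m-25)s}2\ge c\,\frac{(\ln r)^{3/2}}{\sqrt n\ln n}.$$
That mixture is an average of the laws $P_\vartheta$, so the claim follows. □

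### A.6. Proof of Theorem 4

**(i)** Let $\zeta_i$ be the indicator vector of $S_i\setminus\mathcal A$, normalized to unit length when it is nonzero. If $S_1=S_2\not\subset\mathcal A$, then $\zeta_1^\top\zeta_2=1$. The inner product is always nonnegative, so Lemma A.1 gives the bound.

**(ii)** Apply (i), Lemma A.2 and (2) for each $h\in\mathcal H$, and sum. This gives $\Pr(\hat{\mathcal A}\not\subset\mathcal A)\le\delta_n$.

With probability at least $1-8\beta(h_*)-8/n$, both $T_{i,h_*}$ are within $w_{h_*}$ of $\theta_0$ in the sup norm. Under the signal condition, this implies $\hat{\mathcal A}_{1,h_*}=\hat{\mathcal A}_{2,h_*}=\mathcal A$, and hence $\mathcal A\subset\hat{\mathcal A}$. □
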